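# The Deployment Complexity of Risk-Sensitive Reinforcement Learning with CVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely a learner can change its policy while keeping low regret for Conditional Value at Risk (CVaR). Consider tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. For the expected return, $O(H+\log\log K)$ deployments of randomized policies give near-minimax regret. We show that this fails at every risk tolerance $\tau<1$. With $D\lesssim SA$ deployments and large $K$, every learner suffers regret
$$\Omega\Big(\big(\tfrac{(1-\tau)SA}{\tau D}\big)^{1/3}K^{2/3}\Big),$$
and this is tight up to logarithms once $D\gtrsim H$. Regret $\widetilde O(\sqrt K)$ requires $(1-o(1))(S-2)(A-1)\log_2\log K$ deployments, while $(1+o(1))SA\log_2\log K$ suffice for the optimal rate $\widetilde O(\sqrt{SAK/\tau})$. For bandits, we also find the exact regret exponent for every $D\ge2$. The lower bounds allow arbitrary randomized policies and adaptive switching times.

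## 1 Introduction

Applications of Reinforcement Learning (RL) such as medical treatment often impose two requirements. Bad outcomes should weigh more than average ones, and the policy should change rarely, since each new policy must be reviewed before use. A standard way to express the first requirement is the CVaR of the return $X\in[0,1]$ (Rockafellar & Uryasev, 2000),
$$\operatorname{CVaR}_\tau(X)=\max_{b\in[0,1]}\big\{b-\tau^{-1}\mathbb E(b-X)^+\big\}.\tag{1}$$
This is the mean of the worst $\tau$-fraction of outcomes. We call $b$ the *budget*.

Wang, Kallus and Sun (2023) proved a CVaR regret lower bound of $\Omega(\sqrt{SAK/\tau})$. Their algorithm CVaR-UCBVI attains it up to logarithms under a continuity assumption, which Chen (2026) removed. The algorithm may use a new policy in every episode, and its authors remark that the policy could be recomputed less often. We show how far any such improvement can go.

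For the expected return, the number of deployments need not depend on $S$ or $A$ (Zhang et al., 2022). Expectation is linear, so a whole schedule of exploration policies can be replaced by one mixture at no cost. In (1), however, all components of a mixture must share one budget. A mixture of optimal policies can therefore be strictly suboptimal.

We quantify the effect on learning. Since the budget is a scalar, $D$ deployments can cover its range at resolution $1/D$. Exploring everything then costs about $(1-\tau)/D$ per episode, even when all the policies being explored are optimal. For $D\lesssim SA$, this leads to the rate
$$\sqrt{\frac{SAK}{\tau}}+\Big(\frac{(1-\tau)SA}{\tau D}\Big)^{1/3}K^{2/3}.$$
Beyond that range, each improvement of the exponent along the sequence $\frac23,\frac47,\frac8{15},\dots$ costs order $SA$ further deployments. Section 3 proves the lower bounds. Sections 4 and 5 give matching algorithms for multi-arm bandits (MAB) and for RL.

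### 1.1 Related Literature

**Regret bounds for CVaR RL:** Bastani et al. (2022), Wang et al. (2023) and Chen (2026) do not limit policy changes. We use their augmented MDP, due to Bäuerle & Ott (2011). We also use Chen's observation that the variance of the shortfall is controlled by $\tau$ at near-optimal budgets. We know of no earlier tradeoff between CVaR regret and deployments.

**Few deployments of randomized policies:** For the mean, $O(\log\log K)$ batches suffice in bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019), and $O(H+\log\log K)$ suffice in tabular RL (Zhang et al., 2022). Each batch can be run as a single randomized policy. Huang et al. (2022) study deployments for policy identification. Our algorithms borrow the batch lengths of these works. They also borrow layer-by-layer exploration and policy elimination from Qiao et al. (2022) and Zhang et al. (2022).

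**Few switches of deterministic policies:** The lower bounds of Bai et al. (2019), Simchi-Levi & Xu (2019) and Qiao et al. (2022) grow with the size of the problem, but they forbid mixtures. Simchi-Levi and Xu find the exact exponents in that bandit model by tracking successive passes through all the arms. Our Theorem 3.2 adapts this idea to mixtures, where one deployment can already sample every arm.

**Risk of pooled rewards:** Sani et al. (2012), Vakili & Zhao (2016) and Cassel et al. (2018) apply a risk measure to the rewards of all rounds together. The fact that mixing arms adds risk appears there, with a $K^{2/3}$ rate for mean-variance. We keep the per-episode regret of Wang et al., whose unconstrained rate is $\sqrt K$.

## 2 Problem Setup

We use the model of Wang et al. (2023). Each episode starts at a fixed state $s_1$ and lasts $H$ steps. Given $(s_h,a_h)$, the reward $r_h\sim R(s_h,a_h)$ and the next state $s_{h+1}\sim P(s_h,a_h)$ are independent. The reward laws are known and supported on $[0,1]$, and $P$ is unknown. Policies may be randomized and history-dependent, and every return $R(\pi)=\sum_hr_h$ lies in $[0,1]$.

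In the MAB problem, $S=H=1$ and the reward laws are unknown. A policy is then a distribution over arms.

Let $\operatorname{CVaR}^\star_\tau$ be the optimal value. The regret of playing $\pi^1,\dots,\pi^K$ is
$$\sum_{k=1}^K\big(\operatorname{CVaR}^\star_\tau-\operatorname{CVaR}_\tau(R(\pi^k))\big).$$
A learner *uses $D$ deployments* if, on every run, $\pi^{k+1}\ne\pi^k$ for at most $D-1$ values of $k$. It observes each trajectory immediately and may choose when to switch. We write $\mathfrak R^{\rm MAB}(K,D)$ and $\mathfrak R^{\rm RL}(K,D)$ for the minimax expected regret of such learners.

A finite mixture of policies, redrawn at the start of each episode, counts as one deployment. It is equivalent to the single policy that weights each component by its posterior probability given the actions taken so far in the episode.

**Notation:** Throughout, $\tau\in(0,1)$, $A\ge2$ and $K\ge4$. Set
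$$\lambda=1-\tau,\qquad \alpha_q=\frac1{2-2^{-q}},\qquad J=\lceil\log_2\log_2K\rceil,\qquad \Phi(N,D)=\Big(\frac{\lambda N}{\tau D}\Big)^{1/3}K^{2/3}.$$
The letters $c,C$ denote positive absolute constants. We let $L=C_0\log(SAHK)$ for a large absolute constant $C_0$, and $\widetilde O$ hides powers of $L$.

A *candidate* is a pair $x=(\pi,b)$ with $b\in[0,1]$. Its value and gap are
$$f(x)=b-\tau^{-1}\mathbb E(b-R(\pi))^+,\qquad \Delta(x)=\operatorname{CVaR}^\star_\tau-f(x)\ge0.$$
Finally, $d^\pi(s,a)=d^x(s,a)$ is the expected number of visits to $(s,a)$ in one episode. For a distribution $\mu$ on candidates, $d^\mu$ is the $\mu$-average of $d^x$.

## 3 Lower Bounds

We begin with fewer deployments than arms.

**Theorem 3.1.** *If $D\le A/2$, then*
$$\mathfrak R^{\rm MAB}(K,D)\ge c\min\Big\{K,\ \sqrt{AK/\tau}+\Phi(A,D)\Big\}.$$

*Proof sketch.* We give all arms the same CVaR but evenly spaced $\tau$-quantiles. A mixture then pays for the distance from each arm it pulls to its median arm. With only $D$ medians, a quarter of the arms cost $\Omega(\lambda/D)$ per pull. The learner must either pay this price or overlook a slightly better arm. ∎

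The first term is the bound of Wang et al., and the second is new. The proof uses only that at most $D$ distinct policies are played, so unlimited switching among them does not help. The next result covers larger $D$.

**Theorem 3.2.** *If $q\ge1$ is an integer and $D\le1+q(A-1)$, then*
$$\mathfrak R^{\rm MAB}(K,D)\ge c\,\lambda\,(Aq)^{-3}K^{\alpha_q}.$$

*Proof sketch.* Low regret limits the number of pulls away from the median. We find $q$ time blocks in each of which every arm must be pulled more often than that. Every arm must then be the median at some time in each block. This uses up all the switches and leaves the learner committed to a poorly tested arm. ∎

Both results extend to RL with known rewards.

**Corollary 3.3.** *Let $S\ge3$ and $H\ge2+\lceil\log_AS\rceil$. Then Theorems 3.1 and 3.2 hold for $\mathfrak R^{\rm RL}$, with $A$ replaced by $N=(S-2)(A-1)+1$.*

Full proofs are in Appendix B.

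## 4 Risk Sensitive MAB

Our algorithms mix only candidates with nearby budgets.

**Lemma 4.1.** *Let $\mu$ be a finitely supported distribution on candidates whose budgets lie in $[u,u+w]\subseteq[0,1]$. The mixture of their policies has CVaR at least $\mathbb E_{x\sim\mu}f(x)-\lambda w$.*

*Proof.* The slopes of $b\mapsto f(\pi,b)$ lie in $[-\lambda/\tau,1]$. Moving any budget in the interval to $u+\tau w$ therefore lowers $f$ by at most $\lambda w$. At this common budget, $f$ is linear in the mixture. ∎

We maintain a set $\mathcal C$ of surviving candidates. Initially it is the finite set $\mathcal C_0$ of pairs $(\pi,b)$ of the following form. The budget $b$ is a multiple of $\eta=1/(HK)$. The policy $\pi$ is a deterministic function of the step, the state, and the sum of earlier rewards, each rounded down to a multiple of $\eta$. For MAB, $\pi$ is just an arm.

Two routines are used here and in Section 5. All algorithms stop after $K$ episodes.

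- **Run$(\mu,n,G)$.** If $\mu$ has at most $G$ support points, deploy each point $x$ for $\lceil n\mu(x)\rceil$ episodes. Otherwise, split $[0,1]$ into $G$ equal intervals. For each interval $I$ of positive mass, deploy the mixture $\mu(\cdot\mid b\in I)$ for $\lceil n\mu(b\in I)\rceil$ episodes.
- **Prune$(\varepsilon)$.** Given an estimate $\widehat f$, keep those $x\in\mathcal C$ with $\widehat f(x)\ge\max_{\mathcal C}\widehat f-5\varepsilon$.

The round lengths are based on
$$n_j=\frac{SA}\tau\Big(\frac{\tau K}{SA}\Big)^{1-2^{-j}},\qquad \bar n(G)=\Big(\frac{SA}\tau\Big)^{1/3}\Big(\frac{GK}\lambda\Big)^{2/3}.$$

**Algorithm 1.** Set $G=\lfloor(D-1)/J\rfloor$. For $j=1,\dots,J$:

1. Choose one candidate for each arm still present in $\mathcal C$, and let $\mu$ be uniform on these.
2. Call Run$(\mu,n,G)$ with $n=\min\{n_j,\bar n(G)\}$.
3. Call Prune$(2\sqrt z+8z)$, where $z=AL/(\tau n)$ and $\widehat f$ is the empirical version of $f$.

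Then deploy any survivor until the end.

**Theorem 4.2.** *If $D\ge J+1$, then Algorithm 1 uses $D$ deployments and has expected regret $\widetilde O(\sqrt{AK/\tau}+\Phi(A,D))$. The second term is absent if $D\ge AJ+1$.*

Theorem 3.1 is thus tight up to logarithms whenever $J+1\le D\le A/2$, with no further condition on $K$. Up to logarithms, near-minimax regret takes $\min\{A,\ 1+\lambda\sqrt{\tau K/A}\}$ deployments. Theorem 3.2 is also tight in its exponent.

**Theorem 4.3.** *Fix $A$, $\tau$ and $D\ge2$, and let $q=\lceil(D-1)/(A-1)\rceil$. As $K\to\infty$,*
$$\mathfrak R^{\rm MAB}(K,D)=\widetilde\Theta(K^{\alpha_q}).$$

*Proof sketch.* We make $q-1$ passes through the arms and then commit. A small amount of uniform exploration in the first pass does the work of one additional pass. ∎

For the mean, $A$ deployments already give regret $\widetilde O(\sqrt{AK})$, by playing uniformly on the arms not yet eliminated. For CVaR, $A$ deployments give $K^{2/3}$, and no fixed number gives $\sqrt K$.

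## 5 Risk Sensitive RL

In an MDP, the learner must also discover which candidates reach which states. Let $T(s,a)$ and $T(s,a,s')$ be the current visit and transition counts, and let $\Lambda=SAHL$.

### 5.1 A Reference Model

We first build substochastic kernels $\underline P_1,\dots,\underline P_H$ that underestimate $P$. Let $\underline d^x_h(s,a)$ be the mass reaching $(s,a)$ at step $h$ when the policy of $x$ is run with $\underline P_1,\dots,\underline P_{h-1}$. Put $\underline d^x=\sum_h\underline d^x_h$.

**Cover$(m,G)$.** For $h=1,\dots,H$:

1. For each $(s,a)$, choose $x\in\mathcal C$ maximizing $\underline d_h^x(s,a)$. Let $\mu$ be uniform on this list.
2. Call Run$(\mu,m,G)$.
3. With $0/0=0$, set
$$\underline P_h(s'\mid s,a)=\frac{(T(s,a,s')-2HL)^+}{(1+\frac1{3H})\,T(s,a)}.$$

### 5.2 Elimination Rounds

**Round$(n,G)$.** Let $m$ be the parameter of the latest call to Cover.

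1. Choose $\mu$ on at most $SA$ points of $\mathcal C$ such that $\sum_{s,a}\underline d^x(s,a)/\underline d^\mu(s,a)\le SA$ for all $x\in\mathcal C$. Lemma D.2 shows that this is possible.
2. Call Run$(\mu,n,G)$.
3. Compute $\widehat f$ under the kernel $\widehat P(s'\mid s,a)=\frac{T(s,a,s')+1}{T(s,a)+S}$. Call Prune$(\varepsilon)$ with
$$\varepsilon=C_1\sqrt{\frac{SAL}{\tau n}}+\frac{C_1\Lambda^7}\tau\Big(\frac1n+\frac1m\Big),\tag{2}$$
where $C_1$ is a large absolute constant.

### 5.3 Regret Guarantees

Below, $\xi$ denotes a quantity bounded by a fixed polynomial in $S,A,H,L,1/\tau,1/\lambda$.

**Theorem 5.1.** *If $2H+4\le D\le SA$, then*
$$\mathfrak R^{\rm RL}(K,D)\le\widetilde O(\Phi(SA,D))+\xi\sqrt K.$$

**Theorem 5.2.** *If $D\ge SA(J+H)+H+2$, then*
$$\mathfrak R^{\rm RL}(K,D)\le\widetilde O(\sqrt{SAK/\tau})+\xi K^{2/5}.$$

*Proof sketch.* A round of length $n$ leaves only candidates with gap about $\sqrt{SA/(\tau n)}$. For Theorem 5.1, we run one long round and balance this gap against the mixing cost from Lemma 4.1. For Theorem 5.2, we run $J$ rounds without mixing. ∎

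The leading term of Theorem 5.1 matches Corollary 3.3 in all parameters, up to logarithms. Theorem 5.2 determines the number of deployments needed for near-minimax regret.

**Corollary 5.3.** *Fix $S\ge3$, $A$, $H\ge2+\lceil\log_AS\rceil$, $\tau$ and $p\ge1$. Let $D^\star(K)$ be the least $D$ with $\mathfrak R^{\rm RL}(K,D)\le\sqrt K\log^pK$. As $K\to\infty$,*
$$(S-2)(A-1)-o(1)\ \le\ \frac{D^\star(K)}{\log_2\log K}\ \le\ SA+o(1).$$

The ratio of the two constants tends to one as $S$ and $A$ grow.

The algorithm behind Theorem 5.2 looks at its data only $O(H+\log\log K)$ times. So few rounds of feedback still suffice for CVaR. What fails is the conversion of each round into a single policy.

## 6 Concluding Remarks

The $K$ deployments of CVaR-UCBVI can be reduced to about $SA\log_2\log K$ while keeping its leading regret term up to logarithms. They cannot be reduced much further, even with randomization.

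Our RL upper bounds match the lower bounds only for large $K$. They also enumerate $\mathcal C_0$, so unlike the bandit algorithms they are not computationally efficient. Removing either limitation is left open.

# Appendices

## A Concentration Lemmas

For $b\le1$, define $V_{H+1}(s,b)=b^+$ and
$$g_{h,s,a,b}(s')=\mathbb E_{r\sim R(s,a)}V_{h+1}(s',b-r),$$
$$U_h(s,b,a)=P(s,a)^\top g_{h,s,a,b},\qquad V_h(s,b)=\min_aU_h(s,b,a).$$
By induction, these functions take values in $[0,1]$, are 1-Lipschitz in $b$, and vanish for $b\le0$. Moreover, $V_1(s_1,b)=\min_\pi\mathbb E(b-R(\pi))^+$ (Wang et al., 2023, Theorem 5.1).

Attach to each $(s,a)$ an i.i.d. tape $X_1,\dots,X_{HK}$, read on successive visits. It contains rewards for MAB and next states for RL. We consider the test functions $g(r)=(b-r)^+$ for MAB. For RL, we consider state indicators and the functions $g_{h,s,a,b}$. Write $T^+=T+HL$.

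**Lemma A.1.** *With probability at least $1-1/K$, the following hold for all $(s,a)$. For every test function $g$ and every $t\le HK$,*
$$\Big|\sum_{i\le t}g(X_i)-t\,\mathbb Eg\Big|\le\sqrt{t\operatorname{Var}(g)L}+L.\tag{3}$$
*After every episode $k$,*
$$T^+(s,a)\ge\tfrac12\sum_{i\le k}d^{\pi^i}(s,a).\tag{4}$$

*Proof.* For (3), apply Bernstein's inequality and a union bound, with $b$ restricted to multiples of $1/(HK)$. Moving to an arbitrary $b$ changes the left side by at most $2$ and the standard deviation by at most $1/(HK)$. Both changes are absorbed by $C_0$.

For adapted $Y_i\in[0,1]$, the multiplicative Azuma inequality gives $\sum_i\mathbb E[Y_i\mid\text{past}]\le2\sum_iY_i+2\log(1/\delta)$ with probability $1-\delta$. Apply it to the number of visits in episode $i$ divided by $H$, and take a union bound to get (4). ∎

Appendices C and D work on this event. Its complement adds at most $1$ to the expected regret.

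## B Proofs for Lower Bounds

### B.1 The hard instances

There are $N\ge2$ arms. For $\theta\in[-\frac1{16},\frac1{16}]^N$, set
$$y_i=\frac i{8N},\qquad p_i=\tau\Big(\frac14+2y_i-2\theta_i\Big)\in\Big[\frac\tau8,\frac{5\tau}8\Big].$$
Arm $i$ pays $y_i$ with probability $p_i$, and $y_i+\frac12$ otherwise.

The *center* $z(w)$ of a distribution $w$ on $[N]$ is its smallest median. It does not depend on $\theta$.

**Lemma B.1.** *The regret of one episode of $w$ is at least*
$$\sum_iw_i\Big(\max_j\theta_j-\theta_i+\frac{\lambda}{22N}|i-z(w)|\Big).$$

*Proof.* The function $f(i,\cdot)$ equals $\frac38+\theta_i$ at $b=y_i+\frac12$. To the left of this point its slope is at least $1-p_i/\tau\ge\frac38$. To the right its slope is $1-1/\tau\le-\lambda$. Hence arm $i$ has CVaR $\frac38+\theta_i$, and
$$f(i,b)\le\tfrac38+\theta_i-\tfrac{3\lambda}8\big|b-\tfrac12-y_i\big|.$$
Average over $w$ and maximize over $b$. A median minimizes the mean absolute deviation, and $\frac3{64}\ge\frac1{22}$. ∎

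Let $\mathbb P_\theta$ be the joint law of the tapes and of the learner's random seed, which includes the randomness used to draw arms. Let $e_i$ be the $i$-th unit vector, and put
$$\epsilon(n)=\tfrac1{16}\min\{1,(\tau n)^{-1/2}\}.$$

**Lemma B.2.** *Suppose an event $E$ depends on the tape of arm $i$ only through its first $\lfloor n\rfloor$ entries. Then $\mathbb P_{\pm\epsilon(n)e_i}(E)\ge\mathbb P_0(E)^2/e$.*

*Proof.* The $\chi^2$-divergence of the null law of one entry from its alternative law is at most
$$\frac{(2\tau\epsilon(n))^2}{(\tau/8)(3/8)}\le100\tau\epsilon(n)^2.$$
By Cauchy–Schwarz,
$$\mathbb P_0(E)^2\le\mathbb P_{\pm\epsilon(n)e_i}(E)\,\big(1+100\tau\epsilon(n)^2\big)^n\le e\,\mathbb P_{\pm\epsilon(n)e_i}(E).\qquad∎$$

Fix a learner, and let $B$ be the supremum of its expected regret over $\theta$. Let $a_k$ and $z_k$ be the arm and the center in episode $k$, and let $T_i(t)$ count pulls of arm $i$ in the first $t$ episodes. Lemma B.1 gives, for every $\theta$,
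$$B\ge\mathbb E_\theta\sum_k\Big(\max_j\theta_j-\theta_{a_k}+\frac\lambda{22N}|a_k-z_k|\Big).\tag{5}$$

### B.2 Proof of Theorem 3.1

Let $n=3K/(2N)\le3K/4$. On every run, at least $N/3$ arms are pulled at most $n$ times. So some $i$ has $\mathbb P_0(T_i(K)\le n)\ge\frac13$. Apply Lemma B.2 and (5) with $\theta=\epsilon(n)e_i$ to obtain
$$B\ge\frac{K\epsilon(n)}{36e}\ge c\min\{K,\sqrt{NK/\tau}\}.\tag{6}$$
This holds for every $D$.

Now let $D\le N/2$ and $\rho=N/(8D)$. Call arm $i$ *far* if $|i-z_k|\ge\rho$ for all $k$. There are at most $D$ centers, so at most $D(2\rho+1)\le3N/4$ arms are not far.

By (5), the total number of pulls of far arms has $\mathbb P_0$-expectation at most $22NB/(\lambda\rho)=176DB/\lambda$. Set
$$n'=\frac{1408\,DB}{\lambda N}.$$
The expected number of far arms pulled more than $n'$ times is then at most $N/8$. Hence, for some $i$, the event
$$E=\{i\text{ is far and }T_i(K)\le n'\}$$
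has $\mathbb P_0(E)\ge\frac18$.

One can decide $E$ by simulating the run until it ends or asks for entry $\lfloor n'\rfloor+1$ of tape $i$. So Lemma B.2 applies, and $E$ has probability at least $1/(64e)$ under $\theta=\epsilon(n')e_i$.

On $E$, arm $i$ is never the center, so every deployed policy gives it weight at most $\frac12$. By Lemma B.1, every episode then has regret at least $\epsilon(n')/2$. Therefore
$$B\ge\frac{K\epsilon(n')}{128e}\ge cK\min\Big\{1,\sqrt{\frac{\lambda N}{\tau DB}}\Big\}.$$
This gives $B\ge c\min\{K,\Phi(N,D)\}$. Combining with (6) completes the proof. ∎

### B.3 Proof of Theorem 3.2

Set
$$\delta=\frac1{4N(q+1)},\qquad\Gamma=\Big\lceil\frac{60NB}{\lambda\delta^2}\Big\rceil.$$
Since $B\ge c$ by (6), we have $1\le\Gamma\le CN^3q^2B/\lambda$. Define integers
$$t_0=0,\qquad \ell_j=t_{j-1}+\Gamma,\qquad t_j=\ell_j+\big\lceil\Gamma\sqrt{\ell_j}\big\rceil.$$
Then $\ell_{j+1}\le\ell_j+3\Gamma\sqrt{\ell_j}$. Summing gives $\ell_{j+1}\le4q\Gamma\sqrt{\ell_j}$ for $j\le q$. By induction, $t_q\le\ell_{q+1}\le(4q\Gamma)^{2-2^{-q}}$.

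It therefore suffices to prove $K<2t_q$. Suppose instead that $K\ge2t_q$, and consider three kinds of events.

**Too many pulls off the center:** Let $O$ be the event that $a_k\ne z_k$ in more than $\Gamma$ episodes. By (5) and Markov's inequality, $\mathbb P_0(O)\le22NB/(\lambda\Gamma)\le\frac14$.

**An arm is neglected:** For $j\in[q]$, let $E_{ij}=\{T_i(t_j)\le\ell_j\}$. On this event, other arms are pulled at least $\Gamma\sqrt{\ell_j}$ times. Take $\theta=\epsilon(\ell_j)e_i$ and note that $\epsilon(\ell_j)\ge1/(16\sqrt{\ell_j})$. Lemma B.2 and (5) give
$$B\ge\frac{\mathbb P_0(E_{ij})^2}e\cdot\frac\Gamma{16},$$
so $\mathbb P_0(E_{ij})\le\delta$.

**The last deployment comes too early:** Let $F_i$ be the event that deployment number $1+q(N-1)$ starts by episode $t_q$, has center $i$, and is preceded by at most $\ell_q$ pulls of arm $i$. This event depends on tape $i$ only through its first $\ell_q$ entries.

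On $F_i$, no switch remains, so the last policy $w$ is played for at least $K-t_q\ge\Gamma\sqrt{\ell_q}$ episodes. Under $\theta=-\epsilon(\ell_q)e_i$, each of them has regret at least
$$w_i\,\epsilon(\ell_q)+(1-w_i)\frac\lambda{22N}\ge\frac\lambda{22N\sqrt{\ell_q}}.$$
Lemma B.2 gives $B\ge\mathbb P_0(F_i)^2\lambda\Gamma/(22eN)$. As $22e<60$, we get $\mathbb P_0(F_i)\le\delta$.

These events have total $\mathbb P_0$-probability at most $\frac14+N(q+1)\delta=\frac12$. Take a run on which none occurs.

In each block $(t_{j-1},t_j]$, every arm is pulled more than $\ell_j-t_{j-1}=\Gamma$ times. So every arm is the center at some time in the block, and each of the $q$ blocks contains at least $N-1$ switches. Only $q(N-1)$ switches are available, so each block contains exactly $N-1$.

The last block thus meets exactly $N$ deployments, and their centers are distinct. Let $i$ be the center of the last one. Before that deployment, every pull of $i$ in this block was off the center. Hence $i$ had been pulled at most $t_{q-1}+\Gamma=\ell_q$ times. So $F_i$ occurs, a contradiction. ∎

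### B.4 Proof of Corollary 3.3

As in Wang et al. (2023), we embed the bandit in a tree. Take a full $A$-ary tree with $S-2$ internal nodes, filled level by level. It has $N=(S-2)(A-1)+1$ leaves and depth $\lceil\log_AN\rceil\le H-1$.

The states are the internal nodes, an absorbing sink with reward $0$, and a state that pays $\frac12$ and moves to the sink. The episode starts at the root. Actions leading to internal nodes are deterministic and pay $0$. The action leading to leaf $i$ pays $y_i$. It moves to the sink with probability $p_i$, and otherwise to the state that pays $\frac12$.

Only the transitions depend on $\theta$. Each policy induces a distribution on leaves that does not depend on $\theta$, and it has the return law of the corresponding bandit policy. Its trajectory can be simulated from the arm and the reward. An RL learner therefore yields a bandit learner with the same regret and no more deployments. ∎

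## C Proofs for Risk Sensitive MAB

### C.1 Properties of Run and Prune

This subsection applies to both MAB and RL.

**Lemma C.1.** *Some $x^\circ\in\mathcal C_0$ has $\Delta(x^\circ)\le1/K$. Suppose that $x^\circ\in\mathcal C$, that $\varepsilon\ge1/K$, and that every $x\in\mathcal C$ satisfies*
$$\tfrac14\Delta(x)-\varepsilon\le\operatorname{CVaR}^\star_\tau-\widehat f(x)\le3\Delta(x)+\varepsilon.\tag{7}$$
*Then Prune$(\varepsilon)$ keeps $x^\circ$, and every survivor has gap at most $40\varepsilon$.*

*Proof.* Let $\widetilde R$ be the sum of the rounded rewards, so that $R-1/K\le\widetilde R\le R$. For an optimal policy $\pi^\star$, the maximum in (1) for $\widetilde R(\pi^\star)$ is attained at a grid point $b$. Backward induction gives a policy $\pi^\circ$ of the form allowed in $\mathcal C_0$ that minimizes $\mathbb E(b-\widetilde R)^+$ over all policies. Thus
$$f(\pi^\circ,b)\ge\operatorname{CVaR}_\tau(\widetilde R(\pi^\star))\ge\operatorname{CVaR}^\star_\tau-1/K.$$

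By (7), $\widehat f(x^\circ)\ge\operatorname{CVaR}^\star_\tau-4\varepsilon$ and $\max_{\mathcal C}\widehat f\le\operatorname{CVaR}^\star_\tau+\varepsilon$. So $x^\circ$ survives. Every survivor has $\widehat f(x)\ge\operatorname{CVaR}^\star_\tau-9\varepsilon$, and (7) gives $\Delta(x)\le40\varepsilon$. ∎

Run$(\mu,n,G)$ uses at most $G$ deployments. By (4), after it finishes,
$$T^+(s,a)\ge\tfrac n2\,d^\mu(s,a).\tag{8}$$
Suppose $\mu$ has at most $SA$ support points, all with gap at most $\bar\Delta$. By Lemma 4.1, the regret of the call is at most
$$n(\bar\Delta+\lambda/G)+SA,\tag{9}$$
where $SA$ accounts for rounding. The term $\lambda/G$ is absent if $G\ge SA$.

Since $b\le1$ and $\operatorname{CVaR}^\star_\tau\ge0$, every candidate satisfies the following version of the self-bound of Chen (2026):
$$\mathbb E\big[((b-R(\pi))^+)^2\big]\le\mathbb E(b-R(\pi))^+=\tau(b-f(x))\le\tau(1+\Delta(x)).\tag{10}$$

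Finally, if $\tau K\ge SA$, the round lengths satisfy
$$n_1=n_{j+1}\sqrt{\frac{SA}{\tau n_j}}=\sqrt{\frac{SAK}\tau},\qquad \frac{n_{j+1}}{n_j}\le K^{1/4},\qquad \frac K2\le n_J\le K.\tag{11}$$
In all cases,
$$\frac{\lambda\,\bar n(G)}G=K\sqrt{\frac{SA}{\tau\,\bar n(G)}}=\Phi(SA,G).\tag{12}$$

### C.2 Proof of Theorem 4.2

We may assume $\tau K\ge A$, since otherwise the bound exceeds $K$. The algorithm uses at most $JG+1\le D$ deployments, and $G\ge D/(2J)$.

Fix an arm with $T$ pulls, and let $\sigma^2$ be the variance of $(b-r)^+$ under that arm. The empirical shortfall has error at most
$$\sqrt{2\sigma^2L/T^+}+2L/T^+.\tag{13}$$
This follows from (3) if $T\ge L$. Otherwise (13) exceeds $1$ and the claim is trivial. (For an unpulled arm, we take the empirical shortfall to be $0$.)

After a round of length $n$, every surviving arm has $T^+\ge n/(2A)$ by (8). Using (10),
$$|\widehat f(x)-f(x)|\le2\sqrt{z(1+\Delta(x))}+4z\le\tfrac14\Delta(x)+2\sqrt z+8z.$$
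So Lemma C.1 applies in every round. Since $n\ge A/\tau$, the survivors have gap $\widetilde O(\sqrt{A/(\tau n)})$.

The first round costs at most $n_1+A$. Every later round, and the final deployment, follows a round of length either $n_j$ or $\bar n(G)$. In the first case its gaps contribute $\widetilde O(\sqrt{AK/\tau})$, by (11). In the second they contribute $\widetilde O(\Phi(A,G))$, by (12). Mixing contributes at most $\Phi(A,G)$ per round, by (9) and (12). Summing proves the first claim.

If $D\ge AJ+1$, then $G\ge A$ and no mixing occurs. In this case the algorithm is run without the cap, that is, with $n=n_j$ in step 2. The same accounting then gives $\widetilde O(\sqrt{AK/\tau})$. ∎

### C.3 Proof of Theorem 4.3

The lower bound is Theorem 3.2. For the upper bound, note that $D\ge2+(q-1)(A-1)$. Constants in this proof may depend on $A,\tau,q$.

Put $r=K^{\alpha_q}$ and $t_j=r^{2-2^{-j}}$. Then $t_0=r$, $t_j=r\sqrt{t_{j-1}}$ and $t_q=K$.

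Let $u_a$ be the sum, over past episodes, of the probability given to arm $a$. By (4) and (13), the empirical CVaR of arm $a$ has error at most $6\tau^{-1}\sqrt{L/u_a}$. Discard an arm permanently when its confidence interval lies strictly below that of another arm. Fix an optimal arm $a^\star$. It is never discarded, and every undiscarded arm $a$ has CVaR gap
$$\widetilde O\big(u_a^{-1/2}+u_{a^\star}^{-1/2}\big).$$

If $q=1$, play uniformly for $\lceil r\rceil$ episodes and then commit to an undiscarded arm. The regret is $\widetilde O(r+K/\sqrt r)=\widetilde O(r)$.

If $q\ge2$, make passes $j=1,\dots,q-1$ and then commit to an undiscarded arm. The passes follow three rules.

- In pass $j$, each arm has a turn of $\lceil t_j\rceil$ episodes. The turn is cut short, possibly to length zero, if the arm is discarded.
- In the first $A-1$ turns of pass 1, the policy replaces the arm by a uniformly random one with probability $p=1/(2\sqrt r)$. All other turns play the arm alone.
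- Each later pass starts with the arm whose turn ended the previous pass.

This uses at most $2+(q-1)(A-1)$ deployments.

The random replacement changes $f$ by at most $p/\tau$, so it costs $O(pt_1)=O(r)$ in total. After $k$ episodes of these perturbed turns, every arm has $u_a\ge pk/A$. The gaps during these turns therefore sum to $\widetilde O(\sqrt{t_1/p})=\widetilde O(r)$.

In the last turn of pass 1, either the arm is $a^\star$, or $a^\star$ has completed a perturbed turn. In the second case every $u_a\ge pt_1/A=\Omega(r)$. So this turn costs $\widetilde O(t_1/\sqrt r)=\widetilde O(r)$.

Consider pass $j\ge2$, treating the final deployment as pass $q$. Both $a^\star$ and the arm being played completed their turns in pass $j-1$, so both have $u\ge t_{j-1}/2$. The cost is $\widetilde O(t_j/\sqrt{t_{j-1}})=\widetilde O(r)$. ∎

## D Proofs for Risk Sensitive RL

### D.1 Key lemmas

Call $(s,a)$ *covered for $x$* if $d^x(s,a)\le2e\,\underline d^x(s,a)$.

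**Lemma D.1.** *After Cover$(m,G)$, every $x\in\mathcal C$ has $\underline d^x\le d^x$. The pairs not covered for $x$ have total $d^x$-mass at most $80\Lambda^3/m$.*

*Proof.* Fix $(s,a,s')$ and use the counts at the time $\underline P_h$ is defined. Write $T'=T(s,a,s')$, $P=P(s'\mid s,a)$ and $\gamma=1/(3H)$. By (3) and AM–GM, $|T'-TP|\le\gamma TP+2HL$. Hence $\underline P_h\le P$, which proves the first claim. The same inequality gives
$$P\le\frac{1+\gamma}{1-\gamma}\,\underline P_h+\min\Big\{1,\frac{6HL}T\Big\}\le\Big(1+\frac1H\Big)\underline P_h+\frac{7HL}{T^+}.$$
By (8) and the choice of $\mu$, every $x\in\mathcal C$ satisfies $T^+(s,a)\ge m\,\underline d_h^x(s,a)/(2SA)$.

Let $\widetilde P_h=\min\{P,(1+1/H)\underline P_h\}$ entrywise, and let $\widetilde d^x_h$ be the resulting occupancies. They are bounded both by the true occupancies and by $e\,\underline d_h^x$. The mass lost at step $h$ is at most
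$$\sum_{s,a}e\,\underline d_h^x(s,a)\frac{7SHL}{T^+(s,a)}\le\frac{14eS^3A^2HL}m.$$
Each of the $H$ losses affects at most $H$ steps. So $\widetilde d^x=\sum_h\widetilde d^x_h$ satisfies $\sum_{s,a}(d^x-\widetilde d^x)\le40\Lambda^3/m$. On an uncovered pair, $d^x-\widetilde d^x\ge d^x/2$, and the second claim follows. ∎

The next lemma is the diagonal case of the argument of Kiefer & Wolfowitz (1960).

**Lemma D.2.** *The distribution $\mu$ required by Round exists.*

*Proof.* Drop the coordinates on which all $\underline d^x$, $x\in\mathcal C$, vanish. Say $M\le SA$ coordinates remain. Let $y$ maximize $\sum_i\log y_i$ over the convex hull of these vectors. First-order optimality gives $\sum_i\underline d^x_i/y_i\le M$ for all $x\in\mathcal C$.

The point $y$ lies on the supporting hyperplane $\{v:\sum_iv_i/y_i=M\}$. By Carathéodory's theorem in that hyperplane, $y$ is a convex combination of at most $M$ of the vectors. ∎

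**Lemma D.3.** *In Round$(n,G)$, condition (7) holds with $\varepsilon$ as in (2).*

*Proof.* Fix $x=(\pi,b)\in\mathcal C$ and write $\Delta=\Delta(x)$ and $\omega=\Lambda^7(1/n+1/m)$. Let $\mathbb E$ and $\widehat{\mathbb E}$ refer to running $\pi$ under $P$ and $\widehat P$, with $b_h=b-\sum_{t<h}r_t$.

**Coverage:** Lemma D.1 still applies to $x$, since $\mathcal C$ only shrinks. By (8) and the choice of $\mu$,
$$\sum_{\text{covered}}\frac{d^x(s,a)}{T^+(s,a)}\le\frac{4eSA}n,\qquad\sum_{\text{uncovered}}d^x(s,a)\le\frac{80\Lambda^3}m.\tag{14}$$

**Change of model:** In the notation of Lemma D.1, (3) gives $TP\le2T'+3L$, and then $(T'-TP)^2\le8L^2(T'+1)$. Bounding KL by $\chi^2$,
$$\operatorname{KL}\big(P(s,a)\,\|\,\widehat P(s,a)\big)\le\frac1{T+S}\sum_{s'}\frac{(TP-T'+SP-1)^2}{T'+1}\le\frac{16SL^2+2S^2}{T+S}\le\frac{18\Lambda^3}{T^+}.$$
By the chain rule and (14), the KL divergence $\kappa$ between the two trajectory laws satisfies $H\kappa\le C\omega$.

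Their densities obey $\int(\sqrt p-\sqrt{\widehat p})^2\le\kappa$. For any function $F\in[0,H]$ of the trajectory, the triangle inequality in $L^2$ gives $\big|(\mathbb EF)^{1/2}-(\widehat{\mathbb E}F)^{1/2}\big|\le\sqrt{H\kappa}$. Therefore
$$\tfrac12\mathbb EF-C\omega\le\widehat{\mathbb E}F\le2\,\mathbb EF+C\omega.\tag{15}$$

**Decomposition:** Put $g_h=g_{h,s_h,a_h,b_h}$ and
$$\delta_h=U_h(s_h,b_h,a_h)-V_h(s_h,b_h)\in[0,1],\qquad \zeta_h=(\widehat P-P)(s_h,a_h)^\top g_h\in[-1,1].$$
Let $\Delta_0=\operatorname{CVaR}^\star_\tau-b+\tau^{-1}V_1(s_1,b)\ge0$. Telescoping $V_h(s_h,b_h)$ under each model gives
$$\Delta=\Delta_0+\tau^{-1}\mathbb E\sum_h\delta_h,\qquad \operatorname{CVaR}^\star_\tau-\widehat f(x)=\Delta_0+\tau^{-1}\widehat{\mathbb E}\sum_h(\delta_h+\zeta_h).$$
By (15),
$$\tfrac12\Delta-C\omega/\tau\le\Delta_0+\tau^{-1}\widehat{\mathbb E}\sum_h\delta_h\le2\Delta+C\omega/\tau.\tag{16}$$

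**Variance:** Let $\sigma_h^2$ be the variance of $g_h$ under $P(s_h,a_h)$. By (3), $|\zeta_h|\le(\sqrt{T\sigma_h^2L}+L+S)/(T+S)$. Using this when $T\ge HL$, and $|\zeta_h|\le1$ otherwise, we get
$$|\zeta_h|\le\sqrt{\frac{2\sigma_h^2L}{T^+(s_h,a_h)}}+\frac{4\Lambda}{T^+(s_h,a_h)}.$$
We sum the variances along the trajectory, in the spirit of Azar et al. (2017). By Jensen's inequality and $U_h\ge V_h\ge0$,
$$\sigma_h^2\le\mathbb E\big[V_{h+1}(s_{h+1},b_{h+1})^2\mid s_h,b_h,a_h\big]-V_h(s_h,b_h)^2.$$
This telescopes, and (10) yields $\mathbb E\sum_h\sigma_h^2\le\tau(1+\Delta)$.

Now apply (15) to $F=\sum_h|\zeta_h|$. Use Cauchy–Schwarz on covered pairs and $|\zeta_h|\le1$ on uncovered pairs. With (14), this gives
$$\tau^{-1}\widehat{\mathbb E}\sum_h|\zeta_h|\le C\sqrt{\frac{SAL(1+\Delta)}{\tau n}}+\frac{C\omega}\tau\le\frac\Delta4+C\sqrt{\frac{SAL}{\tau n}}+\frac{C\omega}\tau.$$
Together with (16), this proves (7). ∎

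By Lemmas C.1 and D.3, every completed round keeps $x^\circ$ and leaves only candidates with gap at most $40\varepsilon$.

### D.2 Proof of Theorem 5.1

Let $G=D-H-2\ge D/2$. Call
$$\text{Cover}(\sqrt K,1),\qquad\text{Round}(\sqrt K,1),\qquad\text{Round}(\min\{K,\bar n(G)\},G),$$
and then deploy any survivor. This uses at most $H+1+G+1=D$ deployments.

The first two calls take $(H+1)\lceil\sqrt K\rceil$ episodes and leave gaps at most $\xi K^{-1/4}$. Since $G\le SA$, we have $\bar n(G)\le\xi K^{2/3}$. By (9) and (12), the third call costs at most $\Phi(SA,G)+\xi K^{5/12}$.

If episodes remain, that call had length $\bar n(G)\ge K^{2/3}$. By (2) and (12), the final deployment then costs at most $C\sqrt L\,\Phi(SA,G)+\xi\sqrt K$. ∎

### D.3 Proof of Theorem 5.2

We may assume $\tau K\ge SA$. Call
$$\text{Cover}(K^{2/5},1),\qquad\text{Round}(K^{2/5},1),\qquad\text{Cover}(K^{3/5},SA).$$
Next call Round$(n_j,SA)$ for $j=1,\dots,J$, and then deploy any survivor. This uses at most $H+1+SAH+SAJ+1$ deployments. No mixing occurs after the second call.

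The first two calls take at most $\xi K^{2/5}$ episodes and leave gaps at most $\xi K^{-1/5}$. The third therefore costs at most $\xi K^{2/5}$. The round of length $n_1$ costs at most $\sqrt{SAK/\tau}+SA$.

By (2), (9) and (11), the round of length $n_{j+1}$ costs at most
$$Cn_{j+1}\sqrt{\frac{SAL}{\tau n_j}}+\xi\Big(\frac{n_{j+1}}{n_j}+\frac{K}{K^{3/5}}\Big)\le C\sqrt{\frac{SAKL}\tau}+\xi K^{2/5}.$$
Since $n_J\ge K/2$, the same bound holds for the final deployment. Summing these terms proves the theorem. ∎

### D.4 Proof of Corollary 5.3

For fixed $S,A,H,\tau$, the regret in Appendix D.3 is $O(J\sqrt{KL})=o(\sqrt K\log K)$. This gives the upper bound.

For the lower bound, let $N=(S-2)(A-1)+1$ and $q=\max\{1,\lceil(D^\star-1)/(N-1)\rceil\}$. Then $D^\star\ge(q-1)(N-1)$, so we are done if $q>\log_2\log K$.

Otherwise, use $\alpha_q\ge\frac12+2^{-q-2}$. Corollary 3.3 gives
$$K^{2^{-q-2}}=O(q^3\log^pK)=O(\log^{p+1}K).$$
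Hence $2^q=\Omega(\log K/\log\log K)$, and so $q\ge(1-o(1))\log_2\log K$. ∎
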